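# A Constant Torque Slows Attitude Diffusion About All Three Axes of a Non-Spherical Rigid Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spinning a rigid body about a principal axis can protect the direction of that axis from random torques, but not the angle of rotation about it. This paper shows that another steady spin protects all three angles. We consider a non-planar, non-spherical body whose viscous and white-noise torques are nondegenerate and diagonal in the principal frame. A constant body-fixed torque maintains a spin of speed $\Omega$ about the bisector of the axes of largest and smallest inertia. For a body started in this spin, we prove that as $\Omega\to\infty$ the attitude error on the time scale $\Omega^2$ converges to a Brownian motion on $SO(3)$. Its coefficients are given in closed form, except for one coefficient at one resonance. No open-loop torque with comparable mean kinetic energy achieves a longer time scale. In the linearized model, bisectors of principal axes with unequal moments are the only steady spin axes that suppress all three errors. For a symmetric top in a heat bath, the same spin violates the thermodynamic uncertainty relation by a factor of order at least $\Omega^2$.

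## I. Introduction

Between measurements, an attitude estimator relies on a dynamical model, and its uncertainty grows. Jayaraman, Ye and Chirikjian [1] describe this growth for a rigid body under viscous, random and prescribed torques. They write a Fokker-Planck equation on $SO(3)^T\ltimes\mathbb R^3$ and propagate its mean and covariance along spins that lie in a principal plane but off the principal axes. Their approximation is meant for short times and small covariances. The sequel [2] gives exact but unclosed moment equations, also for short times, and [3] treats unforced rotational Brownian motion.

The off-axis spins of [1] suggest a question: *is there a direction of spin for which the whole attitude distribution stays concentrated for a long time, without feedback?*

Deterministic motion under a constant body-fixed torque is classical, including the off-axis equilibria and their linear stability [4], [5]. Random perturbations of the free body are studied in [6], [7], and Brownian limits of fast random motions on manifolds in [8]. We have not found the effect of an off-axis spin on attitude diffusion in this literature.

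The mechanism is simple. A large torque about the first principal axis fixes the product $\omega_2\omega_3$. Slow fluctuations of the angular velocity must then slide along a hyperbola, and the other fluctuations oscillate rapidly. At the vertex of the hyperbola, where $\omega_2=\omega_3$, sliding does not change $|\omega|$ to first order. The spin angle therefore stops accumulating error at leading order.

*Contributions*: We classify the steady spins whose linearized attitude covariance vanishes at high speed (Theorem 1). For bisector spins satisfying a damping condition, we find the limit of the nonlinear Fokker-Planck solution on the time scale $\Omega^2$, where the covariance is no longer small (Theorem 2). Every non-spherical body in our model has such a spin. We then show that this time scale is optimal (Theorem 3), and draw a thermodynamic consequence for symmetric tops (Theorem 4). The proofs use averaging [9], perturbed test functions [10], and a change of measure of the kind used in [11].

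## II. Background

For $v\in\mathbb R^3$, let $v^\wedge$ be the matrix of $v\times\cdot$, and let $\mathbb I$ be the identity. For an irreducible unitary representation $U$ of $SO(3)$, put $U_*(v)=\frac{d}{ds}U(e^{sv^\wedge})|_{s=0}$. By the Peter–Weyl theorem, laws on $SO(3)$ converge weakly exactly when all their Fourier matrices $\mathbb E\,U(R)$ converge.

Fix an orthonormal frame $(e_1,m,n)$. *Brownian motion with rates* $(a_\parallel,a_\perp)$ is the continuous process $X$ with $X_0=\mathbb I$ and independent increments satisfying

$$
\mathbb E\,U(X_s^{-1}X_{s+\tau})=e^{\tau\Lambda},\qquad 
\Lambda=\tfrac12a_\parallel U_*(n)^2+\tfrac12a_\perp\big(U_*(e_1)^2+U_*(m)^2\big).\tag{1}
$$

The matrix $Z=U_*(n)$ has simple eigenvalues $ij$ with $j$ an integer. In its eigenbasis, $\Lambda$ is diagonal and nonpositive.

We use three standard results.

* **Averaging [9].** Suppose the coefficients of a diffusion are smooth in space and periodic in $\Omega t$, and the averaged generator does not explode. As $\Omega\to\infty$, the diffusion converges in law on bounded intervals to the averaged one, provided the initial points converge. Unbounded coefficients are handled by stopping.
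* **Tightness [12].** A sequence of processes on a compact space is tight if its increments from bounded stopping times, over intervals of length tending to zero, tend to zero in probability.
* **Entropy of a drift [13].** If $W$ is a Wiener process and $u$ is adapted, the law of $W+\int u$ has relative entropy at most $\frac12\mathbb E\int|u|^2$ with respect to Wiener measure.

The letter $M$ denotes a constant that does not depend on $\Omega$ and may change from line to line.

## III. Problem Formulation

The equations of [1], written for $\omega=I^{-1}\ell$, are

$$
I\,d\omega=(I\omega\times\omega-C\omega+N)\,dt+B'dW,\qquad \dot R=R\,\omega^\wedge .\tag{2}
$$

Throughout, $I=\operatorname{diag}(I_i)$, $C=\operatorname{diag}(c_i)$ and $B'=\operatorname{diag}(b_i)$ have positive diagonal entries. The body is non-planar, so each $I_i$ is smaller than the sum of the other two. Solutions do not explode, because the cross product conserves energy.

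For a unit vector $n$, the constant torque

$$
N=\Omega^2\,n\times In+\Omega\,Cn\tag{3}
$$

maintains the spin $\omega=\Omega n$ in the absence of noise. Put $\varepsilon=1/\Omega$ and $\xi=\omega-\Omega n$. Then

$$
d\xi=\big(\Omega A\xi+q(\xi)-K\xi\big)dt+\sigma\,dW.\tag{4}
$$

Here $K$ and $\sigma$ are diagonal with entries $k_i=c_i/I_i$ and $\sigma_i=b_i/I_i$, and

$$
q(\xi)=(\alpha_1\xi_2\xi_3,\ \alpha_2\xi_3\xi_1,\ \alpha_3\xi_1\xi_2),\qquad A=Dq(n),
$$

with $\alpha_1=(I_2-I_3)/I_1$ and its cyclic permutations.

### The bisector spin

Suppose $I_2\ne I_3$. Take $n=(e_2+e_3)/\sqrt2$ and $m=(e_2-e_3)/\sqrt2$, so that $n\times e_1=m$. Define

$$
\alpha=\alpha_1,\qquad \beta=-\frac{\alpha_2+\alpha_3}{2}=\frac{(I_2-I_3)(I_2+I_3-I_1)}{2I_2I_3},\qquad \rho=\frac{\alpha_2-\alpha_3}{\alpha_2+\alpha_3}.
$$

In the coordinates $\xi=xe_1+(z+\rho y)m+yn$, the flow of $A$ is

$$
\dot x=\alpha y,\qquad \dot y=-\beta x,\qquad \dot z=0.
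$$

Its frequency $\nu$ satisfies

$$
\nu^2=\alpha\beta=\frac{(I_2-I_3)^2(I_2+I_3-I_1)}{2I_1I_2I_3}\in(0,1).
$$

Indeed, if $I_2>I_3$, then $I_2-I_3<\min(I_1,I_2)$ and $0<I_2+I_3-I_1<2I_3$. The other case is symmetric.

Write the generator of (4) as $\mathcal L=\Omega\mathcal L_0+\mathcal L_1$, where

$$
\mathcal L_0=A\xi\cdot\nabla,\qquad \mathcal L_1=(q-K\xi)\cdot\nabla+\tfrac12\sum_i\partial_i^2,\qquad \partial_i=\sigma_i\frac{\partial}{\partial\xi_i}.
$$

For vector-valued functions, put $\mathcal D\psi=\mathcal L_0\psi+n\times\psi$. Direct substitution shows that the linear function

$$
g(\xi)=-(z+py)\,e_1+rx\,m-\frac{x}{\alpha}\,n,\qquad p=\frac{\rho+\alpha}{1-\nu^2},\quad r=1+\beta p,
$$

satisfies the key identity

$$
\mathcal Dg=-\xi.\tag{5}
$$

## IV. Asymptotic Solution of the Fokker-Planck Equation

We first treat the linearization underlying the extended Kalman filter (EKF), and then the full equations.

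### A. Linearized Propagation

Write $R=e^{\phi^\wedge}e^{\Omega tn^\wedge}$ and keep the linear terms:

$$
d\xi=(\Omega A-K)\xi\,dt+\sigma\,dW,\qquad \dot\phi=e^{\Omega tn^\wedge}\xi,\qquad \xi_0=\phi_0=0.\tag{6}
$$

**Theorem 1.** *Fix $t>0$ and a unit vector $n$. In (6), $\mathbb E|\phi_t|^2\to0$ as $\Omega\to\infty$ if and only if $n$ bisects the right angle between two principal axes with different moments of inertia. In that case $\mathbb E|\phi_t|^2=O(\Omega^{-2})$.*

*Proof.* The argument uses only that $\sigma$ is invertible, so we may choose the principal frame freely.

For a bisector, $e^{sA}$ is bounded. By Gronwall's inequality, $\mathbb E|\xi_s|^2\le M$ on $[0,t]$. By (5),

$$
d\big(e^{\Omega sn^\wedge}g(\xi)\big)=-\Omega\,d\phi+e^{\Omega sn^\wedge}g(-K\xi\,ds+\sigma\,dW),
$$

which gives the estimate.

For the converse, note that

$$
\mathbb E|\phi_t|^2=\int_0^t\|P(s)\sigma\|_F^2\,ds,\qquad P(s)=\int_0^se^{\Omega s'n^\wedge}e^{(\Omega A-K)s'}ds'.
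$$

So we may assume $P\to0$ in $L^2(0,t)$. If $v$ is a unit eigenvector of $A-\varepsilon K$ whose eigenvalue $\lambda$ has positive real part, then

$$
|P(s)v|\ge\varepsilon\,\frac{e^{\Omega s\operatorname{Re}\lambda}-1}{1+|\lambda|}.
$$

Hence $A$ has no eigenvalue with positive real part. Since $A$ is real and traceless, its spectrum is imaginary, and

$$
0=\det A=2\alpha_1\alpha_2\alpha_3\,n_1n_2n_3.
$$

After relabeling the axes, and rotating them if two moments coincide, we have $n_1=0$.

For $v\in\ker A$,

$$
n^TP(s)v=s\,n\cdot v-\int_0^sn^TP(s')Kv\,ds'.
$$

Letting $\Omega\to\infty$ gives $n\cdot v=0$. Since $(0,n_2,-n_3)\in\ker A$, we get $n_2^2=n_3^2=\frac12$. Finally, $I_2=I_3$ would put $e_2$ in $\ker A$, contradicting $n_2\neq0$. ∎

### B. Nonlinear Propagation

For the bisector spin, define the averaged damping rates

$$
k_z=\tfrac12\big[(1-\rho)k_2+(1+\rho)k_3\big],\qquad k_\zeta=\tfrac12(k_1+k_2+k_3-k_z).
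$$

We assume

$$
k_z>0,\qquad k_\zeta>0.\tag{7}
$$

**Every non-spherical body has a bisector satisfying (7).** Label the axes so that $I_2$ and $I_3$ are the extreme moments. Then $\alpha_2\alpha_3\ge0$, so $|\rho|\le1$, and $k_z$ is a convex combination of $k_2$ and $k_3$.

Set

$$
v_z=\frac{(1-\rho)^2\sigma_2^2+(1+\rho)^2\sigma_3^2}{4k_z},\qquad 
v_\zeta=\frac{2(\beta/\alpha)\sigma_1^2+\sigma_2^2+\sigma_3^2}{8k_\zeta},
$$

$$
\gamma=\tfrac12\Big(\rho^2-1+p\rho+\frac{r\alpha}{\beta}\Big),\qquad \kappa=v_z+\gamma v_\zeta,\qquad \tilde\Omega=\Omega+\frac\kappa\Omega .
$$

Put $\zeta=y+i(\nu/\alpha)x$ and $H=|\zeta|^2/2$, so that $\mathcal L_0\zeta=i\nu\zeta$. Let $\mathcal G$ be the centered Gaussian law under which $z,\operatorname{Re}\zeta,\operatorname{Im}\zeta$ are independent with variances $v_z,v_\zeta,v_\zeta$. We write $\langle\cdot\rangle$ for its expectation.

**Theorem 2.** *Let $I_2\ne I_3$ and $n=(e_2+e_3)/\sqrt2$, and assume (7). Apply the torque (3), with $R_0=\mathbb I$ and $\xi_0$ fixed. Put $S_t=R_te^{-\tilde\Omega tn^\wedge}$.*

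*As $\Omega\to\infty$, the process $\tau\mapsto S_{\tau\Omega^2}$ converges in law, for the locally uniform topology, to the Brownian motion $X$ of (1) with rates*

$$
\boxed{a_\parallel=\frac{b_1^2}{(I_2-I_3)^2}+\frac{2v_z^2}{k_z}+\frac{\gamma^2v_\zeta^2}{k_\zeta}}\tag{8}
$$

*and, if $\nu\ne\frac12$,*

$$
\boxed{a_\perp=\tfrac12r^2\sigma_1^2+\tfrac14\big[(1-\rho+p)^2\sigma_2^2+(1+\rho-p)^2\sigma_3^2\big].}\tag{9}
$$

*If $\nu=\frac12$, then $a_\perp$ is the finite constant defined in Lemma 3, which is at least (9).*

*For each $\tau>0$, the law of $(S_{\tau\Omega^2},\xi_{\tau\Omega^2})$ converges weakly to $\operatorname{law}(X_\tau)\otimes\mathcal G$. Moreover, for every $U$, $\tau_0>0$ and $\iota>0$,*

$$
\mathbb E\,U(S_t)=e^{t\Lambda/\Omega^2}+O(\Omega^{-1+\iota})\quad\text{uniformly for }t\le\tau_0\Omega^2.\tag{10}
$$

Thus the density $u(h,t)$ of [1], once recentered, converges weakly to a heat kernel in attitude times a Gaussian in angular momentum. The proof has five steps.

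#### 1) Averaging the fast oscillation

Let $\mathcal F$ be the algebra of finite sums $\sum f_{aa'}(z)\zeta^a\bar\zeta^{a'}$, where each coefficient is smooth and all its derivatives grow at most polynomially. Let $\mathcal F_l$ consist of the sums with $a-a'=l$, and let $\Pi_l$ be the projection onto it. On $\mathcal F_l$, the operator $\mathcal L_0$ is multiplication by $il\nu$.

The average of $\mathcal L_1$ over the flow $e^{sA}$ is $\bar{\mathcal L}=\sum_l\Pi_l\mathcal L_1\Pi_l$. For some real $\mu$, it equals

$$
\bar{\mathcal L}=k_z(v_z\partial_z^2-z\partial_z)+k_\zeta\big(4v_\zeta\partial_\zeta\partial_{\bar\zeta}-\zeta\partial_\zeta-\bar\zeta\partial_{\bar\zeta}\big)+i\mu z(\zeta\partial_\zeta-\bar\zeta\partial_{\bar\zeta}).\tag{11}
$$

To see this, use the reflection $x\mapsto-x$, which acts as $\zeta\mapsto\bar\zeta$.

* The average of $q$ is a rotation-invariant quadratic field, so it has the form $\dot z=d_1z^2+d_2|\zeta|^2$, $\dot\zeta=(d_3+i\mu)z\zeta$. The reflection reverses $q$, so $d_1=d_2=d_3=0$.
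* The reflection preserves $K$, so the averaged damping has no rotational part. Its $z$ entry is $k_z$, and its trace determines $k_\zeta$.
* The noise terms follow from $y=(\xi_2+\xi_3)/\sqrt2$ and $z=[(1-\rho)\xi_2-(1+\rho)\xi_3]/\sqrt2$.

In particular, $\langle\bar{\mathcal L}f\rangle=0$ for all $f\in\mathcal F$.

**Lemma 1.** *For $f\in\mathcal F$ and $j\in\mathbb Z$, there are $f_0,f_1\in\mathcal F$ with*

$$
(\mathcal L_0+ij)f_0=0,\qquad (\mathcal L_0+ij)f_1+\mathcal L_1f_0=f-\delta_{j0}\langle f\rangle .
$$

*Proof.* If $l=-j/\nu$ is not an integer, then $\mathcal L_0+ij$ is invertible on $\mathcal F$, and we take $f_0=0$. Otherwise its kernel is $\mathcal F_l$ and its range is $\ker\Pi_l$. It then suffices to solve

$$
\bar{\mathcal L}f_0=\Pi_lf-\delta_{l0}\langle f\rangle\quad\text{in }\mathcal F_l.
$$

Let $\mathcal O=k_z(v_z\partial_z^2-z\partial_z)$ and $\lambda(z)=-(a+a')k_\zeta+i\mu(a-a')z$. Then

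$$
\bar{\mathcal L}\big(\varphi\,\zeta^a\bar\zeta^{a'}\big)=(\mathcal O\varphi+\lambda\varphi)\zeta^a\bar\zeta^{a'}+4aa'k_\zeta v_\zeta\,\varphi\,\zeta^{a-1}\bar\zeta^{a'-1}.
$$

By descending induction on the degree, we need only solve equations $\mathcal O\varphi+\lambda\varphi=h$. For $a+a'>0$, take

$$
\varphi(z)=-\int_0^\infty\mathbb E\Big[h(z_t)\exp\int_0^t\lambda(z_s)\,ds\Big]dt,
$$

where $z_t$ is the Ornstein–Uhlenbeck process with generator $\mathcal O$ started at $z$. This process is $e^{-k_zt}z$ plus a term independent of the starting point. Differentiation under the integral therefore shows that all derivatives of $\varphi$ grow at most polynomially.

For $a=a'=0$, the same formula works after subtracting $\langle h\rangle$ from $h$. The subtracted constant equals $\langle f\rangle$, since $\langle\bar{\mathcal L}f_0\rangle=0$. ∎

#### 2) Confinement of the angular velocity

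Let $\theta_\delta$ be the first time at which $|\xi|\ge\Omega^\delta$.

**Lemma 2.** *Fix $0<\delta<\frac12$ and $\tau_0>0$. Uniformly for $|\xi_0|\le\Omega^{\delta/2}$, the probability of $\theta_\delta\le\tau_0\Omega^2$ decays faster than every power of $\Omega$. For fixed $\xi_0$, the variables $\xi_t$ with $t\le\tau_0\Omega^2$ are tight as $\Omega\to\infty$.*

*Proof.* Fix an integer $l\ge1$ and put $V_0=1+(z^2+H)^l$. By (7) and (11), $\bar{\mathcal L}V_0\le M-cV_0$ for some $c>0$.

There is a polynomial $V_1$ of degree at most $2l+1$ with $\mathcal L_0V_1=\bar{\mathcal L}V_0-\mathcal L_1V_0$, since $\Pi_0$ annihilates the right side. For $V=V_0+\varepsilon V_1$,

$$
\mathcal LV=\bar{\mathcal L}V_0+\varepsilon\mathcal L_1V_1,
$$

and $\mathcal L_1V_1$ has degree at most $2l+2$.

On the ball $|\xi|\le\Omega^\delta$ we have $\varepsilon(1+|\xi|)^2\to0$. So for large $\Omega$, on this ball, $V$ is comparable to $(1+|\xi|)^{2l}$ and $\mathcal LV\le M-cV/2$. Itô's formula gives

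$$
\mathbb P(\theta_\delta\le t)\le M\big(V(\xi_0)+t\big)\Omega^{-2l\delta},\qquad 
\mathbb E\big[V(\xi_t);\,\theta_\delta>t\big]\le V(\xi_0)+M.
$$

Since $l$ is arbitrary, both claims follow. ∎

#### 3) A change of frame

Let $\mathsf P=\operatorname{diag}(1,-1,-1)$. For a vector function $\psi$, put $\psi^\sharp(\xi)=\mathsf P\psi(\mathsf P\xi)$. Call $\psi$ *even* if $\psi^\sharp=\psi$, and *odd* if $\psi^\sharp=-\psi$.

The operation $\sharp$ preserves cross products, commutes with $\mathcal L_1$, and anticommutes with $\mathcal L_0$ and $\mathcal D$. The function $\xi$ is even, while $n$ and $g$ are odd.

**Lemma 3.** *There are real vector functions $\psi_0$ (odd) and $\psi_1$ (even), with entries in $\mathcal F$, such that*

$$
\mathcal D\psi_0=-\xi,\qquad \mathcal D\psi_1+\mathcal L_1\psi_0-\tfrac12\psi_0\times\xi=\kappa n.\tag{12}
$$

*They satisfy $\sum_i\langle(n\cdot\partial_i\psi_0)^2\rangle=a_\parallel$. The constant*

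$$
a_\perp:=\tfrac12\sum_i\langle|n\times\partial_i\psi_0|^2\rangle
$$

*is at least (9), with equality if $\nu\ne\frac12$.*

*Proof.* Set $\psi_0=g+\chi$ and $\psi_1=\chi_1-\frac12\chi\times g$. The operator $\mathcal D$ is a derivation of the cross product. By (5), equations (12) therefore follow from

$$
\mathcal D\chi=0,\qquad \mathcal D\chi_1+\mathcal L_1\chi=\kappa n-f,\qquad f=\mathcal L_1g-\tfrac12g\times\xi.\tag{13}
$$

*The component along $n$.* Here $\mathcal D=\mathcal L_0$, and

$$
n\cdot f=\frac{k_1x}{\alpha}+\tfrac12\big[(z+\rho y)^2-y^2+(z+py)(z+\rho y)+rx^2\big].
$$

Since $\Pi_0y^2=H$ and $\Pi_0x^2=(\alpha/\beta)H$, we obtain $\Pi_0(n\cdot f)=z^2+\gamma H$. Take

$$
\chi_n:=n\cdot\chi=\frac{z^2}{2k_z}+\frac{\gamma H}{2k_\zeta}.
$$

By (11), $\bar{\mathcal L}\chi_n=\kappa-z^2-\gamma H$. This is exactly the condition for solving (13) for $n\cdot\chi_1$.

*The transverse component.* On $\chi_\perp=e_1\cdot\chi+i\,m\cdot\chi$, the operator $\mathcal D$ is $\mathcal L_0+i$, so Lemma 1 applies. The polynomial $f$ has degree at most two, and $0<\nu<1$. Hence we may take $\chi_\perp=0$ unless $\nu=\frac12$, in which case $\chi_\perp\in\mathcal F_{-2}$.

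*Parity.* The function $\kappa n-f$ is odd. We may therefore replace $\chi$ by its odd part and $\chi_1$ by its even part. This does not change $\chi_n$.

*The constants.* The vectors $\partial_ig$ are constant, and $\langle\partial_i\chi\rangle=0$. So $g$ and $\chi$ contribute separately to both sums. The contributions of $g$ are $\sigma_1^2/\alpha^2=b_1^2/(I_2-I_3)^2$ and (9). Finally,

$$
\sum_i\langle(\partial_i\chi_n)^2\rangle=\langle\mathcal L_1\chi_n^2-2\chi_n\mathcal L_1\chi_n\rangle=-2\langle\chi_n\bar{\mathcal L}\chi_n\rangle=\frac{\operatorname{Var}z^2}{k_z}+\frac{\gamma^2\operatorname{Var}H}{k_\zeta}.
$$

Under $\mathcal G$ we have $\operatorname{Var}z^2=2v_z^2$ and $\operatorname{Var}H=v_\zeta^2$, which gives (8). ∎

#### 4) An approximate solution in Fourier space

Fix $U$. For a matrix function $\Phi(\xi)$, the process $U(R_t)\Phi(\xi_t)$ has drift $U(R_t)\,\mathcal H\Phi(\xi_t)$, where

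$$
\mathcal H=\mathcal L+U_*(\Omega n+\xi).
$$

In this step, $O(\varepsilon^j)$ denotes a function bounded by $M\varepsilon^j(1+|\xi|)^M$.

**Lemma 4.** *Let $\Gamma=\tilde\Omega Z+\varepsilon^2\Lambda$. There is a smooth matrix function $\Phi=\mathbb I+O(\varepsilon)$ with*

$$
\mathcal H\Phi=\Phi\,\Gamma+O(\varepsilon^3).
$$

*Proof.* Put

$$
\psi=\psi_0+\varepsilon\psi_1,\qquad F=U(e^{\varepsilon\psi^\wedge}),\qquad J=\varepsilon\int_0^1e^{-s\varepsilon\psi^\wedge}ds.
$$

For any first-order derivative $\partial$, we have $F^{-1}\partial F=U_*(J\partial\psi)$. Let $\mathcal B$ be the first-order part of $\mathcal L$. Then, exactly,

$$
F^{-1}\mathcal HF=U_*(w)+\tfrac12\sum_iU_*(J\partial_i\psi)^2,
$$

$$
w=e^{-\varepsilon\psi^\wedge}(\Omega n+\xi)+J\mathcal B\psi+\tfrac12\sum_i\partial_i(J\partial_i\psi).
$$

Taylor's formula applies with polynomially bounded remainders, since all the exponentials are orthogonal matrices. It gives

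$$
w=\Omega n+(\xi+\mathcal D\psi)+\varepsilon\big(\mathcal L_1\psi-\psi\times\xi-\tfrac12\psi\times\mathcal D\psi\big)+O(\varepsilon^2).
$$

Using (12) and expanding one order further,

$$
w=\tilde\Omega n+\varepsilon^2w_2+O(\varepsilon^3),
$$

where $w_2$ has entries in $\mathcal F$.

By the parities in Lemma 3, applying $\sharp$ to $w$ has the same effect as replacing $\varepsilon$ by $-\varepsilon$ and $\Omega$ by $-\Omega$. So $w_2$ is even. Since $\mathsf Pn=-n$ and $\mathcal G$ is invariant under $\mathsf P$, it follows that $\langle n\cdot w_2\rangle=0$.

We now have

$$
F^{-1}\mathcal HF=\tilde\Omega Z+\varepsilon^2Q+O(\varepsilon^3),\qquad Q=U_*(w_2)+\tfrac12\sum_iU_*(\partial_i\psi_0)^2.
$$

In the eigenbasis of $Z$, taking the diagonal part of a matrix is the same as averaging its conjugates by rotations about $n$. By Lemma 3, the diagonal part of $\langle Q\rangle$ is therefore $\Lambda$.

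Apply Lemma 1 to each entry of $-Q$. This gives matrices $G_0,G_1$ with entries in $\mathcal F$ such that

$$
\mathcal L_0G_0+[Z,G_0]=0,\qquad \mathcal L_0G_1+[Z,G_1]+\mathcal L_1G_0=\Lambda-Q.
$$

Put $G=\mathbb I+\varepsilon^2G_0+\varepsilon^3G_1$ and $\Phi=FG$. Then

$$
F^{-1}\mathcal H\Phi=\mathcal LG+\sum_iU_*(J\partial_i\psi)\,\partial_iG+(F^{-1}\mathcal HF)G.
$$

The middle term is $O(\varepsilon^3)$. By the choice of $G_0$ and $G_1$, the other two terms sum to $G\Gamma+O(\varepsilon^3)$. ∎

#### 5) Proof of Theorem 2

Apply Itô's formula to $U(R_s)\Phi(\xi_s)e^{(t-s)\Gamma}$, stopped at $t\wedge\theta_\delta$. The exponential factor has norm at most one. By Lemma 4, the drift is at most $M\Omega^{-3+M\delta}$, and $\|\Phi-\mathbb I\|\le M\Omega^{-1+M\delta}$. Here $M$ does not depend on $\delta$.

Choose $\delta$ small and use Lemma 2. We obtain

$$
\|\mathbb E\,U(R_t)-e^{t\Gamma}\|=O(\Omega^{-1+\iota}),\tag{14}
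$$

uniformly for $t\le\tau_0\Omega^2$ and $|\xi_0|\le\Omega^{\delta/2}$. Since $Z$ commutes with $\Lambda$, this proves (10).

Next, let $s\le\tau_0\Omega^2$ be a stopping time. Then

$$
S_s^{-1}S_{s+t}=e^{\tilde\Omega sn^\wedge}\big(R_s^{-1}R_{s+t}e^{-\tilde\Omega tn^\wedge}\big)e^{-\tilde\Omega sn^\wedge}.
$$

By Lemma 2 with $\delta/2$ in place of $\delta$, we have $|\xi_s|\le\Omega^{\delta/2}$ with probability tending to one. On that event, the strong Markov property and (14) give

$$
\mathbb E\big[U(S_s^{-1}S_{s+t})\mid\text{the past at time }s\big]=e^{t\Lambda/\Omega^2}+o(1).\tag{15}
$$

Taking deterministic times $s$ and all $U$ yields convergence of the finite-dimensional distributions to those of $X$. Taking the standard representation yields the tightness criterion, because

$$
\|S_{s+t}-S_s\|_F^2=2\big(3-\operatorname{tr}S_s^{-1}S_{s+t}\big).
$$

The limit is continuous, so the convergence holds for the locally uniform topology.

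For the joint law, put $t=\tau\Omega^2$ and fix $L>0$. By (15), $S_{t-L}^{-1}S_t\to\mathbb I$ in probability. By Lemma 2, $\xi_{t-L}$ is tight. By averaging, the conditional law of $e^{-\Omega LA}\xi_t$ given the past at time $t-L$ approaches the time-$L$ law of the diffusion (11), locally uniformly in $\xi_{t-L}$.

For that diffusion, $z$ is an Ornstein–Uhlenbeck process. Given the path of $z$, the variable $\zeta_L$ is an isotropic Gaussian. Its mean has modulus $e^{-k_\zeta L}|\zeta_0|$, and its variance per coordinate is $v_\zeta(1-e^{-2k_\zeta L})$. So the time-$L$ law tends to $\mathcal G$ as $L\to\infty$, locally uniformly in the starting point.

Finally, $\mathcal G$ is invariant under the compact group $e^{sA}$. Letting first $\Omega\to\infty$ and then $L\to\infty$ completes the proof. ∎

**Comparison with the EKF.** The linearized model yields only the first term of (8). Indeed, the eigenvalues of $\Omega A-K$ are $-k_z+O(\varepsilon)$ and $\pm i\nu\Omega-k_\zeta+O(\varepsilon)$, with bounded eigenprojections. So in (6), $\int_0^t\xi=O(\sqrt t)$ in mean square for $t\ge1$. The equation for $y$ gives $\int_0^tx=O(\varepsilon\sqrt t)$, and the equation for $x$ then gives

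$$
n\cdot\phi_t=\int_0^ty\,ds=-\frac{\varepsilon b_1W_1(t)}{I_2-I_3}+O(\varepsilon+\varepsilon^2\sqrt t).
$$

The last two terms of (8) are variances of quadratic functions of $\xi$, and they are of the same order in $\Omega$ as the first. The linearized covariance therefore underestimates the diffusion of the spin angle even as $\Omega\to\infty$.

## V. Limits on Precision

### A. Optimality of the Time Scale

**Theorem 3.** *Let $N(\cdot)$ be any deterministic, locally bounded torque in (2), with any initial state. Suppose $t\ge1$, $\Omega\ge1$ and*

$$
\frac1t\int_0^t\mathbb E|\omega_s|^2ds\le\Omega^2.
$$

*Then, with $M$ depending only on $I$, $C$ and $B'$,*

$$
\big\|\operatorname{law}(R_t,\omega_t)-\mathrm{Haar}\otimes\operatorname{law}(\omega_t)\big\|_{TV}\le\frac{M\Omega}{\sqrt t},
$$

$$
\inf_{\bar R\in SO(3)}\mathbb E\,\operatorname{dist}(R_t,\bar R)^2\ge\frac1M\min\Big(1,\frac t{\Omega^2}\Big).
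$$

*Proof.* Fix a unit vector $e$ and an angle $\vartheta\in[0,\pi]$. Put

$$
\varphi(s)=\vartheta\Big(\frac{3s^2}{t^2}-\frac{2s^3}{t^3}\Big),\qquad v=R^Te,\qquad R'=e^{\varphi e^\wedge}R,\qquad \omega'=\omega+\dot\varphi v.
$$

Since $\dot v=v\times\omega$, the pair $(R',\omega')$ solves (2), with the same initial state and the additional adapted torque

$$
u=\ddot\varphi\,Iv+\dot\varphi\big[Cv+I(v\times\omega)+v\times I\omega+\omega\times Iv\big]+\dot\varphi^2\,v\times Iv.
$$

The hypothesis gives $\mathbb E\int_0^t|u|^2\le M\vartheta^2\Omega^2/t$.

The noise is additive, so the final state is a fixed measurable function of the initial state and the driving path. The entropy bound of Section II and Pinsker's inequality now give

$$
\big\|\operatorname{law}(e^{\vartheta e^\wedge}R_t,\omega_t)-\operatorname{law}(R_t,\omega_t)\big\|_{TV}\le M_0\,\vartheta\,\Omega/\sqrt t.
$$

Averaging over Haar measure proves the first claim.

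For the second, choose $\vartheta=\min\big(1,\sqrt t/(2M_0\Omega)\big)$. The open balls of radius $\vartheta/2$ about $\bar R$ and $e^{-\vartheta e^\wedge}\bar R$ are disjoint. The probabilities that $R_t$ lies in them differ by at most $\frac12$, so the first is at most $\frac34$. Hence $\mathbb E\operatorname{dist}(R_t,\bar R)^2\ge\vartheta^2/16$. ∎

The spin of Theorem 2 has $\mathbb E|\omega_t|^2=\Omega^2(1+o(1))$ for $t\le\tau_0\Omega^2$. This is clear on the event $\theta_\delta>t$. The complement is negligible by Lemma 2 and the bound $\mathbb E|\omega_t|^4\le M\Omega^8$, which follows from the energy balance. A constant torque thus preserves the attitude for as long as any open-loop torque of comparable mean energy, up to a constant factor.

### B. The Stationary Symmetric Top

The thermodynamic uncertainty relation [14] concerns an integrated current $Y_t$ in a steady state with entropy production rate $\varsigma$. It states that

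$$
\mathcal Q_t:=\varsigma\,t\,\frac{\operatorname{Var}Y_t}{(\mathbb EY_t)^2}\ge2.
$$

It holds for overdamped diffusions, but can fail when inertia matters. Pietzonka [15] showed this with an escapement mechanism. Strong violations have since been found in a heat engine [16] and for velocity-weighted currents [17], and [18] studies pendulum clocks further.

The following example needs no potential, escapement or magnetic field. The body, damping and temperature stay fixed, and the current is simply the accumulated spin angle $Y_t=\int_0^tn\cdot\omega\,ds$. At temperature $\Theta$, the entropy production rate is $\varsigma=N\cdot\mathbb E\omega/\Theta$.

**Theorem 4.** *Let $I_1=I_2\ne I_3$, $c_1=c_2$ and $b_i^2=2\Theta c_i$. Apply (3) with $n=(e_2+e_3)/\sqrt2$. Then $\omega$ has a unique stationary law. Under it, for all large $\Omega$ and all $t\ge1$,*

$$
\mathbb EY_t=\big(\Omega+O(\Omega^{-1})\big)t,\qquad \operatorname{Var}Y_t\le\frac{Mt}{\Omega^2},\qquad \mathcal Q_t\le\frac M{\Omega^2}.
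$$

*Proof.* Here $\alpha_3=0$ and $\alpha_2=-\alpha$, so $\xi_3$ is an Ornstein–Uhlenbeck process. The variable $\eta=\xi_1+i(\xi_2+\xi_3)$ satisfies

$$
d\eta=\big[-(k_1+i\alpha\omega_3)\eta-\alpha\xi_3^2+i(k_1-k_3)\xi_3\big]dt+d\widetilde W,
$$

where $\widetilde W$ is a planar Brownian motion whose covariance does not depend on $\Omega$.

The term containing $\omega_3$ does not affect $|\eta|$. Itô's formula therefore bounds every moment of $\xi$, uniformly in $t$ and $\Omega$. A stationary law exists and has uniformly bounded moments. It is unique because the diffusion is elliptic.

Let $\xi$ and $\xi'$ start from independent stationary points and be driven by the same noise. Then $\xi_3-\xi_3'$ decays as $e^{-k_3t}$, and

$$
\frac{d}{dt}|\eta-\eta'|\le-k_1|\eta-\eta'|+M|\xi_3-\xi_3'|\big(1+|\eta'|+|\xi_3|+|\xi_3'|\big).
$$

So $\|\xi_t-\xi_t'\|_{L^4}\le Me^{-ct}$, with $c>0$ independent of $\Omega$.

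Put $f=k_1\xi_1-\alpha\xi_2\xi_3$. Since $\xi_t'$ is independent of $\xi_0$,

$$
\big|\operatorname{Cov}\big(f(\xi_0),f(\xi_t)\big)\big|=\big|\mathbb E\big[(f(\xi_0)-\mathbb Ef)(f(\xi_t)-f(\xi_t'))\big]\big|\le Me^{-ct}.
$$

Hence $\operatorname{Var}\int_0^tf\,ds\le Mt$. The first component of (4) gives the exact identity

$$
\alpha\Omega\,(Y_t-\Omega t)=\xi_1(t)-\xi_1(0)-\sigma_1W_1(t)+\int_0^tf(\xi_s)\,ds.
$$

The estimates for the mean and variance follow. Finally, stationarity of the kinetic energy gives

$$
\Theta\varsigma=\mathbb E[\omega\cdot C\omega]-\tfrac12\sum_ib_i^2/I_i\le M\Omega^2,
$$

and the bound on $\mathcal Q_t$ follows. ∎

## VI. Numerical Values

We evaluate the formulas for the body of [1], which has $C=B'=\mathbb I$. With the intermediate axis listed first, $I=\operatorname{diag}(1.532,\,1.236,\,2.070)$. The values below come from the closed forms; no simulation was run.

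| $\nu$ | $k_z$ | $k_\zeta$ | $\kappa$ | $a_\perp$ | $a_\parallel$ | EKF value of $a_\parallel$ |
|---|---|---|---|---|---|---|
| 0.397 | 0.564 | 0.691 | 0.444 | 0.392 | 1.797 | 1.438 |

For a spin about a principal axis, the linearized variance of the spin angle eventually grows at rate $1$, whatever the speed. For the bisector spin, the limiting rate is $1.797/\Omega^2$. The EKF underestimates this rate by about 20%.

## VII. Conclusions & Future Work

For a non-spherical body with diagonal damping and noise, a constant torque makes the time scale of attitude diffusion proportional to the kinetic energy, about all three axes. This order is optimal among open-loop torques. On that time scale, the Fokker-Planck solution has an explicit limit that remains valid at large covariance.

The torque required is of order $\Omega^2$. Theorem 2 concerns bodies started near the bisector spin. A triaxial body may have other stable spins, and we make no claim about its stationary law.

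Three questions remain open: whether the classification in Theorem 1 holds without linearization, how non-diagonal damping and noise change the rates, and which time-dependent torque gives the best constant in Theorem 3.
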